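# Nearly Parametric Rates from a Single Drifter in Two-Dimensional Navier–Stokes Flow with a Random Steady Force

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian inverse problem combines a model and data into a probability measure on function space. The value of sampling that measure depends on how much the data say about the unknown function. This is particularly unclear in Lagrangian data assimilation, where a whole velocity field is to be inferred from a curve.

This article treats one passive drifter in a periodic two-dimensional Navier–Stokes flow, at any fixed viscosity. The force is steady and known. It is a given analytic field plus an arbitrarily small draw from an explicit Gaussian measure on smooth, non-analytic fields. For almost every such force we prove that, on sets of bounded energy and provided the drifter moves, the path determines the current velocity field with Hölder stability of every exponent below one. From $K$ noisy positions the field is then recovered at rate $K^{-\gamma}$ for every $\gamma<1/2$, and the posterior contracts at this rate for prior-almost every flow in which the drifter moves. The exponent $1/2$ cannot be improved. For analytic forces the stability estimate fails on short time windows, with any finite number of drifters.

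**Mathematics Subject Classification (2020).** Primary 35R30; Secondary 35Q30, 62G20.

**Keywords.** Lagrangian data assimilation, inverse problem, stability, posterior contraction, metric entropy.

## 1. Introduction

Beskos and Stuart [4] illustrate sampling on function space with the problem of finding a Navier–Stokes flow from noisy positions of a single tracer. The resulting posterior measure was constructed rigorously in [5]. We ask whether it concentrates on the true flow, and how fast. We show that, for almost every force in a class of smooth steady forces, one moving drifter gives the same convergence exponent for the current velocity field as measurements spread over the whole domain.

Section 2 describes the problem and the class of forces. Section 3 states the stability estimate, together with a result showing that it fails for analytic forces. Section 4 gives the statistical consequences, and Section 5 contains conclusions and open questions. All proofs are in the Appendix.

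## 2. The Inverse Problem

**2.1. Flow and Drifter.** Let $\mathbb T^2=\mathbb R^2/2\pi\mathbb Z^2$. Let $\mathcal H$ be the space of divergence-free, mean-zero fields in $L^2(\mathbb T^2,\mathbb R^2)$, with norm $\|\cdot\|$. Fix $\nu>0$. For a smooth steady force $f\in\mathcal H$ and an initial condition $u\in\mathcal H$, let $v$ solve

$$\partial_tv+v\cdot\nabla v=\nu\Delta v-\nabla p+f,\qquad\nabla\cdot v=0,\qquad v(0)=u.\tag{1}$$

A *path* of $v$ is a solution in $\mathbb R^2$ of $\dot z=v(z,t)$. It is determined by $z(0)$ and depends continuously on $u$ [6]. We use the standard smoothing estimates

$$\|\partial_t^i\nabla^jv(t)\|_\infty\le C\,t^{-1/2-i-j/2},\qquad 0<t\le T,\tag{2}$$

which are uniform for $u$ in bounded subsets of $\mathcal H$. Primes always refer to a second solution with the same force and viscosity.

**2.2. Data and Posterior Measure.** A drifter is released from a known point $z_0$ at time zero, and we observe

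$$y_j=z(s_j)+\eta_j,\qquad j=1,\dots,K.$$

The recorded times $s_j$ are uniform on $[0,T]$, the errors $\eta_j$ are $\mathcal N(0,\rho^2I)$, and all are independent. A prior $\pi_0$ on $\mathcal H$ gives the posterior

$$\frac{d\pi^K}{d\pi_0}(u)\propto\exp\big(-\Phi_K(u)\big),\qquad\Phi_K(u)=\frac1{2\rho^2}\sum_{j=1}^K|y_j-z(s_j)|^2 .$$

The prior proposed in [4] is $\mathcal N(0,\mathcal A^{-2})$, where $\mathcal A$ is the Stokes operator. Posteriors of this kind are studied numerically in [1].

**2.3. Structure of the Force.** Some hypothesis is needed. If $f=0$, the shear flows

$$v=\big(e^{-\nu t}(\cos x_2+a\sin x_2),\,0\big),\qquad a\in\mathbb R,$$

all move a drifter on the line $x_2=0$ in the same way. We work under the following condition.

**Condition 1.** *The force is*

$$f(x)=f_0(x)+\sigma\sum_ke^{-|k|^\beta}\,\mathrm{Re}\big(\gamma_ke^{ik\cdot x}\big)\frac{k^\perp}{|k|}.$$

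*Here $f_0\in\mathcal H$ is real analytic, $\sigma>0$ and $0<\beta<1/200$. The sum contains one $k$ from each pair $\pm k\in\mathbb Z^2\setminus\{0\}$, and the $\gamma_k$ are independent standard complex Gaussians.*

The force is drawn once and is known to the observer. It is almost surely smooth. The field $f_0$ may be zero, and $\sigma$ may be arbitrarily small.

## 3. Stability

**3.1. Random Forces.** Our main result is the following.

**Theorem 1.** *Fix $\nu>0$ and assume Condition 1. For almost every $f$, and for all $0\le T_0<T$, $R>0$, $\kappa>0$ and $\theta\in(0,1)$, there is a constant $C$ with the following property. Let $v,v'$ solve (1) with $\|u\|,\|u'\|\le R$, and let $z,z'$ be paths of $v,v'$. If $\operatorname{diam}z([T_0,T])\ge\kappa$, then*

$$\|v(T)-v'(T)\|\le C\,\|z-z'\|_{L^2(T_0,T)}^{\theta}.\tag{3}$$

The Reynolds number is unrestricted and the window may be arbitrarily short. The constant depends on $f$ and is not explicit.

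Earlier results on recovering a flow from few observables are of two kinds. Determining nodes [7] and nudging [2] work as $t\to\infty$, with a number of sensors that grows with the Reynolds number. Delay embedding [18, 17, 12] needs one observable, but that observable is a generic functional of the whole field, and the embedding holds on a finite-dimensional attractor. In (3) the observable is prescribed and the flows range over a ball of the infinite-dimensional phase space. We know of no earlier stability estimate on such a ball for a fixed number of drifters.

The proof compares two counts. For a given force, the flows at a positive time can be specified to accuracy $e^{-L}$ by a number of bits that is polynomial in $L$. A moving drifter, however, turns small spatial scales of the force into rapid oscillations in time. We show that two different flows respond differently to a much larger number of these scales. It is therefore very unlikely that any pair of flows has nearly matching paths.

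Setting a covering number against a small probability is the method of [18, 10]. The difficulty here is that $v-v'$ may vanish along the path to an order that grows with $L$. The response has to be bounded below at all these orders, with a total loss of only $e^{o(L)}$. This is done in Lemma 4.

**3.2. Analytic Forces.** The small scales of the force are essential, even far from shear flows.

**Theorem 2.** *Let $f$ be real analytic and let $u_*\in\mathcal H\cap H^2$. There is $c>0$ with the following property. Release $p$ drifters from any given points at time zero, and let $\theta,r\in(0,1]$ and $0<T<c\,\theta/p$. Then there is no constant $C$ such that*

$$\|v(T)-v'(T)\|\le C\max_{j\le p}\ \sup_{T/2\le t\le T}|z_j(t)-z_j'(t)|^\theta$$

*for all $u,u'$ within $H^2$-distance $r$ of $u_*$.*

The reason is that analytic paths have too few degrees of freedom. Instability arguments of this kind go back to Mandache [15]. Together, Theorems 1 and 2 show that an arbitrarily small smooth change in the force can move the stability exponent on a short window from near zero to near one.

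## 4. Rates of Convergence

Write $u^\dagger,v^\dagger,z^\dagger$ for the initial condition, flow and path that generate the data. Let $\hat u$ be a measurable choice of a point in $\{\|u\|\le R\}$ at which $\Phi_K$ is within $1$ of its infimum over that ball. Let $\hat v$ be the corresponding flow.

**Theorem 3.** *Let $f$ be a force for which the conclusion of Theorem 1 holds, and let $0<\gamma<1/2$.*

- *For all $R,\kappa>0$ there are $C,c>0$ such that*
$$\mathbb P\big(\|\hat v(T)-v^\dagger(T)\|>K^{-\gamma}\big)\le C\exp(-K^c)$$
*whenever $\|u^\dagger\|\le R$ and $\operatorname{diam}z^\dagger([0,T])\ge\kappa$.*
- *Let $\pi_0$ be any Borel probability measure on $\mathcal H$. For $\pi_0$-almost every $u^\dagger$ whose path is not constant on $[0,T]$,*
$$\pi^K\big(u:\|v(T)-v^\dagger(T)\|>K^{-\gamma}\big)\to0\quad\text{almost surely.}$$
*If $\pi_0=\mathcal N(0,\mathcal A^{-2})$, the path is non-constant for $\pi_0$-almost every $u^\dagger$.*

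For velocity measurements at random points throughout the domain, Nickl and Titi [16] proved posterior consistency, and Konen and Nickl [13] obtained the rate $K^{-1/2}$ at positive times. Theorem 3 shows that, under Condition 1, a single moving drifter gives the same exponent.

That exponent is optimal. Two smooth initial conditions that differ by $K^{-1/2}$ times a fixed Fourier mode give data distributions with bounded relative entropy. Their flows at time $T$ still differ by at least a constant times $K^{-1/2}$ [16, Theorem 1].

## 5. Conclusions

We have shown the following for two-dimensional periodic flow.

- **Stability.** For almost every force in Condition 1, the path of one moving drifter determines the current flow with every Hölder exponent below one, on sets of bounded energy.
- **Statistics.** For these forces, least squares attains every rate $K^{-\gamma}$ with $\gamma<1/2$. So does the posterior of [4], for prior-almost every flow.
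- **Analyticity.** For analytic forces the stability estimate fails on short windows.

Several questions remain open.

- **Forces.** The bound $\beta<1/200$ comes from the proof. We do not treat larger $\beta$, finitely smooth forces, or forces known only approximately.
- **Constants.** The results are asymptotic. They do not say how many observations are needed at a given Reynolds number.
- **Algorithms.** We have no bound on the cost of sampling $\pi^K$ by MCMC as $K$ grows.

## Appendix. Proof of Theorems

We write $k^\perp=(-k_2,k_1)$ and $\nabla^\perp=(-\partial_2,\partial_1)$, and use the algebra norms

$$|F|_0=\sum_k|\hat F_k|,\qquad|F|_\beta=\sum_ke^{|k|^\beta/2}|\hat F_k| .$$

Under Condition 1, $|f|_\beta<\infty$ almost surely.

Let $B(a,b)$ be the Leray projection of $\nabla\cdot(a\otimes b+b\otimes a)$. If $v,v'$ solve (1) and $w=(v-v')/\mu$ with $0<\mu\le1$, then $X=(v,w)$ solves

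$$(\partial_t-\nu\Delta)v+\tfrac12B(v,v)=f,\qquad(\partial_t-\nu\Delta)w+B(v-\tfrac\mu2w,w)=0.\tag{4}$$

The linearization of (4) at $X$, for an unknown $Y=(b,g)$ and a change $h$ in the force, is

$$(\partial_t-\nu\Delta)b+B(v,b)=h,\qquad(\partial_t-\nu\Delta)g+B(v-\mu w,g)+B(w,b)=0.\tag{5}$$

The difference of two solutions of (4) with the same $\mu$ solves (5) exactly, with $X$ replaced by their average.

The first lemma is a form of the regularity theorem of [8].

**Lemma 1.** *Let $|f|_\beta,|u|_0,|u'|_0\le R$. There are $T_1,C$, depending on $R$ and $\nu$, such that $v,v'$ extend holomorphically to $\{|\arg t|<\pi/4,\ |t|<T_1\}$, where*

$$|v|_\beta\le Ce^{1/|t|},\qquad|v-v'|_0\le C|u-u'|_0,\qquad|v-v'|_\beta\le Ce^{1/|t|}|u-u'|_0 .$$

*If $X$ is holomorphic with $|X|_\beta\le R$ on such a sector of radius at most $T_1$, then solutions of (5) with $h=0$ are holomorphic there, and $|Y|_\beta\le Ce^{1/|t|}|Y(0)|_0$.*

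*Proof.* Put $\varpi_s(k)=\exp\min(s|k|,|k|^\beta/2)$. This weight is submultiplicative in $k$. It satisfies $\varpi_{s+s_1}\le e^{s|k|}\varpi_{s_1}$ and $e^{|k|^\beta/2}\le e^{1/s}\varpi_s$. In the sector, for $|t|\le1$ and $j=0,1$,

$$|k|^je^{|t||k|}\,|e^{-\nu t|k|^2}|\le C|t|^{-j/2}.$$

Hence Duhamel's formula along rays defines, for small $T_1$, a contraction on a ball of holomorphic functions with norm $\sup_t\sum_k\varpi_{|t|}(k)|\hat v_k(t)|$. Its fixed point is Lipschitz in the data. The linear case is identical. □

**Parameters.** Fix an integer $N$ and let $L$ be a large integer. Set

$$\tau=L^{-1/3},\quad\ell=L^{0.7},\quad n=\lceil L^{0.8}\rceil,\quad\epsilon=e^{-L^{0.9}},$$
$$H=\lceil(4n)^{1/\beta}\rceil,\quad\lambda=L^{20}H,\quad J=L^2 .$$

Note that $\log\lambda=O(\log L)$. In Lemmas 2–6, the constants and the threshold for $L$ depend only on $N,\nu,\beta,\sigma$.

A *near-collision* for $f$ is a triple $(\mu,X,z)$. Here $\mu=e^{-j}$ for an integer $0\le j\le NL$, the pair $X=(v,w)$ solves (4) on $[-4\tau,4\tau]$, and $z$ is a path of $v$. We require:

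- (a) $X$ extends holomorphically to $|t|\le4\tau$, with $|X|_\beta\le N$;
- (b) $\|w(t)\|\ge\exp(-NL^{2/3})$ and $|\dot z(t)|\ge1/N$ on $[-2\tau,2\tau]$;
- (c) $|w(z(t),t)|\le\exp(-L^{0.95})$ on $[-2\tau,2\tau]$.

Our aim is to show that near-collisions are improbable. We first count them, using the covering argument of [14].

**Lemma 2.** *Consider any family of near-collisions with the same $\mu$, whose forces are within $\epsilon$ of each other in $L^2$. It can be split into at most $\exp(CL^{7/3})$ classes, in each of which the values $X(-3\tau)$ are within $\epsilon$ of each other in $L^2$, and the points $z(-2\tau)$ are within $\epsilon$ of each other modulo $2\pi\mathbb Z^2$.*

*Proof.* Let $Y$ be the difference of two members, and let $Q$ project onto frequencies $|k|>k_0$. Energy estimates for (5) give

$$\tfrac d{dt}\|Y\|^2\le C(\|Y\|^2+\epsilon^2),\qquad\tfrac d{dt}\|QY\|^2+\nu k_0^2\|QY\|^2\le C(\|Y\|^2+\epsilon^2).$$

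Take $k_0^2$ to be a large multiple of $L/\tau=L^{4/3}$. Suppose a class has diameter at most $r\ge\epsilon$ at some time. A time $\tau/L$ later its diameter is at most $Cr$, and its image under $Q$ has diameter at most $r/4$. Covering the $O(k_0^2)$ low modes splits it into $\exp(CL^{4/3})$ classes of diameter at most $r/2$.

Repeat this $L$ times, starting at $-4\tau$. This suffices because $C2^{-L}\le\epsilon$. The condition on $z$ costs a further factor $C\epsilon^{-2}$. □

Next we show that $w$ is not too small near the drifter. We combine a singular weight, as in [19, 11], with the time dependence used in [9].

**Lemma 3.** *For every near-collision there is $t_1\in[-\tau,\tau]$ such that the $H^2$ norm of $w(t_1)$ on the disc with centre $z(t_1)$ and radius $1/\lambda$ is at least $e^{-\ell}$.*

*Proof.* Let $\mathbf u(x,t)=(w,\operatorname{curl}w)(z(t)+100x,t)$, so that the disc $|x|\le1/8$ contains a period cell. By the vorticity equation and $\Delta w=\nabla^\perp\operatorname{curl}w$, each component satisfies

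$$|(\Delta-a\partial_t)\mathbf u_j|\le C(|\mathbf u|+|\nabla\mathbf u|),\qquad a\in\{0,10^4/\nu\}.\tag{6}$$

Put $r=|x|=e^{-s}$, $r_0=1/(100\lambda)$ and $\Lambda=3+\log(1/r_0)$. For a large constant $C_1$ define

$$m(t)=\frac{C_1\Lambda^2}{\tau^2(1-t^2/\tau^2)^2},\qquad\phi=m(t)\,(r-\log r-\Lambda).$$

Then $|\dot m|\le4m^{3/2}/(\Lambda\sqrt{C_1})$. On the annulus $r_0/2\le r\le1/2$ we have $-\Lambda m\le\phi\le-m$. We claim that, for smooth $U$ supported in this annulus,

$$\iint e^{2\phi}\big(m^3r^{-1}U^2+mr|\nabla U|^2\big)\,dx\,dt\le C\iint e^{2\phi}r^2|(\Delta-a\partial_t)U|^2\,dx\,dt,\tag{7}$$

where $t$ ranges over $(-\tau,\tau)$.

To prove this let $G=e^\phi U$, which vanishes to infinite order at $t=\pm\tau$. With $\vartheta$ the polar angle,

$$e^\phi r^2(\Delta-a\partial_t)U=G_1+G_2+ar^2\phi_tG,$$
$$G_1=G_{ss}+G_{\vartheta\vartheta}+\phi_s^2G,\qquad G_2=-2\phi_sG_s-\phi_{ss}G-ar^2G_t .$$

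Here $\phi_s=m(1-r)\ge m/2$ and $\phi_{ss}=mr$. Integrating by parts with respect to $ds\,d\vartheta\,dt$ gives

$$2\int G_1G_2=\int4mrG_s^2+\big(4mr\phi_s^2-mr+ar^2\partial_t(\phi_s^2)\big)G^2-4ar^2G_sG_t .$$

By the definition of $G_2$, the last term equals

$$\int4G_sG_2+8\phi_sG_s^2+2mrG^2\ \ge\ \int2mrG^2-G_2^2 .$$

Therefore

$$\int(G_1+G_2)^2\ge\int G_1^2+4mrG_s^2+\tfrac12m^3rG^2.$$

Pairing $G_1$ with $mrG$ gives $\int mrG_\vartheta^2\le\int G_1^2+Cm^3rG^2$. The term $ar^2\phi_tG$ can be absorbed, since $\phi_t^2\le16m^3/C_1$. As $ds\,d\vartheta=r^{-2}dx$, this proves (7).

Apply (7) to the components of $\mathbf u$, multiplied by a radial cutoff equal to $1$ on $[r_0,1/4]$. On that range the right side of (6) is absorbed. Let $E(t)$ be the squared $H^1$ norm of $\mathbf u(t)$ on $\{r\le1/8\}$. Let $E_0$ be the maximum over $|t|\le\tau$ of the same quantity on $\{r\le r_0\}$. Using periodicity on the outer annulus, we obtain

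$$r_0\int e^{2\phi(1/8,t)}(E-E_0)\,dt\le C\int e^{2\phi(1/4,t)}E\,dt+Cr_0^{-2}E_0 .$$

Since $\phi(1/8,t)-\phi(1/4,t)\ge m/2$, the first term on the right is absorbed. Restricting to $|t|\le\tau/2$ and using (b) gives $E_0\ge\exp(-C\Lambda^3L^{2/3})$. The lemma follows because $\Lambda=O(\log L)$. □

**Response to one mode of the force.** Fix a near-collision and a time $t_1$ as in Lemma 3. Let $X^\flat=(v^\flat,w^\flat)$ be the Taylor polynomial of $X$ of degree $n$ at $t_1$, truncated to frequencies $|k|\le H$. By (a), on $|t-t_1|\le\tau$ the difference $X-X^\flat$ is $O(e^{-n})$ in $|\cdot|_0$. The same holds for its derivatives of order at most four in $x$ and one in $t$.

Let $z^\flat$ be the path of $v^\flat$ with $z^\flat(t_1)=z(t_1)$. For real $|t-t_1|\le\tau$ it is within $O(e^{-n})$ of $z$. It is holomorphic on $|t-t_1|\le c/H$, where $|\dot z^\flat|\le C$ and $|\ddot z^\flat|\le CL$. Put $r_1=1/(LH)$.

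Call a real vector $\xi_0$ *admissible* if $|\xi_0|=\lambda$ and $|\xi_0\cdot\dot z(t_1)|\ge\lambda/L$. Let $\Xi$ be the set of $\xi\in\mathbb C^2$ within $2\lambda/L^2$ of an admissible vector. For $\xi\in\Xi$ put $\nabla_\xi=\nabla+i\xi$ and $\Delta_\xi=\nabla_\xi\cdot\nabla_\xi$. For a vector field $a$ define

$$\mathcal M_aF=\nu^{-1}\Delta_\xi^{-2}\big(a\cdot\nabla_\xi\Delta_\xi F+\nabla_\xi^\perp F\cdot\nabla\operatorname{curl}a\big),\qquad\mathcal E_a=\nu^{-1}\Delta_\xi^{-1}\partial_t+\mathcal M_a .$$

For $\xi\in\Xi\cap\mathbb Z^2$, substitute into (5)

$$h_\xi=\nu|\xi|^2\nabla^\perp e^{i\xi\cdot x},\qquad Y_\xi=e^{i\xi\cdot x}\big(\nabla_\xi^\perp A,\ \nabla_\xi^\perp U\big).$$

Taking curls gives $A=1+\mathcal E_vA$ and $U=\mathcal E_{v-\mu w}U+\mathcal M_wA$. Accordingly we define, for all $\xi\in\Xi$,

$$A=\sum_{j=0}^n\mathcal E_{v^\flat}^j1,\qquad U=\sum_{j=0}^n\mathcal E_{v^\flat-\mu w^\flat}^j\,\mathcal M_{w^\flat}A .$$

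All terms here, and the residuals, lie in the space $\mathcal P$ of functions with spatial frequencies $|k|\le LH$ that are polynomials in $t$ of degree at most $L^2$.

Equip $\mathcal P$ with the supremum of $|\cdot|_0$ over the complex disc $|t-t_1|\le\tau$. Then $\partial_t$ has norm at most $L^3$, by Bernstein's inequality, and $\Delta_\xi^{-1}$ has norm $O(\lambda^{-2})$. So each application of $\mathcal E$ or $\mathcal M$ above gains a factor $C/\lambda$. Thus $A-1$ and $U$ are $O(1/\lambda)$. Moreover, for $\xi\in\Xi\cap\mathbb Z^2$, the field $Y_\xi$ solves (5) with force $h_\xi$ on $[t_1-\tau,t_1+\tau]$, up to an error $O(\lambda^Ce^{-n})$ in $H^2$.

The corresponding displacement of the drifter is $e^{i\xi\cdot z^\flat}\zeta$, where

$$\zeta=\sum_{j=0}^n\mathcal T^j\frac{\nabla_\xi^\perp A}{i\xi\cdot\dot z^\flat},\qquad\mathcal T\chi=\frac{(\chi\cdot\nabla)v^\flat-\dot\chi}{i\xi\cdot\dot z^\flat},$$

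and fields are evaluated at $(z^\flat(t),t)$. On $|t-t_1|\le2r_1$ we have $|\xi\cdot\dot z^\flat|\ge\lambda/(2L)$. Evaluation on the path is bounded on $\mathcal P$ there, because $|\operatorname{Im}z^\flat|\le Cr_1$. By Cauchy's estimate on $n+1$ shrinking discs, each application of $\mathcal T$ gains $CLn/(\lambda r_1)\le CL^{-17}$. Hence, for $|t-t_1|\le r_1$,

$$\zeta=\frac{\xi^\perp}{\xi\cdot\dot z^\flat}+O(L^{-16}),\tag{8}$$

and $y=e^{i\xi\cdot z^\flat}\zeta$ solves $\dot y=(y\cdot\nabla)v^\flat+e^{i\xi\cdot z^\flat}\nabla_\xi^\perp A$ up to $O(e^{-n})$ when $t$ and $\xi$ are real.

The resulting change in $w(z(t),t)$ is $e^{i\xi\cdot z^\flat}\boldsymbol\Sigma$, where

$$\boldsymbol\Sigma(t,\xi)=\big(\nabla_\xi^\perp U+(\zeta\cdot\nabla)w^\flat\big)(z^\flat(t),t)\in\mathbb C^2 .$$

We set $\Sigma=\boldsymbol\Sigma_1+i\boldsymbol\Sigma_2$. This function is holomorphic and $O(L)$ on $\{|t-t_1|\le r_1\}\times\Xi$.

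**Lemma 4.** *There are $\xi_*\in\mathbb Z^2$, a coordinate vector $\mathbf e$, an interval $I_*\subset[t_1-r_1,t_1+r_1]$ and a number $\Sigma_*$ with $|\Sigma_*|\ge e^{-4\ell}$, such that:*

- *i) $\mathbf e\cdot z^\flat$ is monotone on $I_*$ and changes there by exactly $2\pi/(L^5H)$;*
- *ii) the vectors $\xi^j=\xi_*+jL^5H\mathbf e$, $1\le j\le J$, lie in $\Xi$, and $|\Sigma(t,\xi^j)-\Sigma_*|\le|\Sigma_*|/(2L)$ on $I_*$.*

*Proof.* Put $D_\pm=-i(\partial_1\pm i\partial_2)$ and $\xi_\pm=\xi_1\pm i\xi_2$, so that

$$\Delta_\xi=-(\xi_++D_+)(\xi_-+D_-).$$

Write $w^\flat=\nabla^\perp\psi$ and $W=w^\flat_1+iw^\flat_2=-D_+\psi$.

*Step 1: choice of a point.* For real $t$ let

$$M(t)=\sup_{a+b\ge1}\lambda^{1-a-b}\,|D_+^aD_-^b\psi(z^\flat(t),t)| .$$

Each term is at most $C(H/\lambda)^{a+b-1}$. By Lemma 3 and Taylor expansion, $M(t_1)\ge e^{-2\ell}$.

Starting from $t_1$, move by at most $1/\lambda$ whenever this more than doubles $M$. After $O(\ell)$ moves we reach a time $t_0$, with $|t_0-t_1|\le L/\lambda$, such that

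$$M:=M(t_0)\ge e^{-2\ell},\qquad M(t)\le2M\quad\text{for }|t-t_0|\le1/\lambda .$$

Put $x_0=z^\flat(t_0)$ and $\psi_{ab}=\lambda^{1-a-b}D_+^aD_-^b\psi(x_0,t_0)$. Since $\psi$ is real, $|\psi_{ab}|=|\psi_{ba}|$.

*Step 2: a local norm.* For $F\in\mathcal P$ define, with $t$ real,

$$\|F\|_*=\sup_{|t-t_0|\le1/\lambda}\max\Big(\sup_{a,b\ge0}\lambda^{-a-b}|D_+^aD_-^bF(x_0,t)|,\ e^{-n}|F(t)|_0\Big).$$

Moving the base point by $y$ changes the inner supremum by a factor at most $e^{\lambda|y|}$. So Step 1 gives $\|w^\flat\|_*\le CM$.

For real $\xi$ with $|\xi|=\lambda$, and $F,G,GF\in\mathcal P$, we have

$$\|D_\pm F\|_*\le\lambda\|F\|_*,\qquad\|\partial_tF\|_*\le L^4\lambda\|F\|_*,$$
$$\|(\xi_\pm+D_\pm)^{-1}F\|_*\le L\lambda^{-1}\|F\|_*,\qquad\|GF\|_*\le2\sup_t|G|_0\,\|F\|_* .$$

The first is immediate and the second is Markov's inequality for polynomials. For the other two, note that a term of order $a+b>n$ is at most $e^{-a-b}|F|_0$. The third then follows by summing the geometric series in $D_\pm/\xi_\pm$. The fourth follows from $D_\pm e^{ik\cdot x}=e^{ik\cdot x}(D_\pm+k_\pm)$ and $(1+LH/\lambda)^n\le2$.

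It follows that

$$\|\mathcal E_{v^\flat-\mu w^\flat}F\|_*\le CL^6\lambda^{-1}\|F\|_*,\qquad\|\mathcal M_{w^\flat}G\|_*\le CL^4\lambda^{-1}M\sup_t|G|_0 .$$

Since $A-1=O(1/\lambda)$, we conclude that

$$\|U-\mathcal M_{w^\flat}1\|_*\le CL^{10}\lambda^{-2}M.\tag{9}$$

The curl of the second equation in (4) holds for $X^\flat$ up to $O(e^{-n})$. Solving it for the viscous term gives $\|\Delta^2\psi\|_*\le CL^4\lambda^2M$. Hence $|\psi_{ab}|\le CL^4M/\lambda$ when $a,b\ge2$. So $M$ is attained at an index of the form $(a,0)$ or $(1,b)$.

*Step 3: the leading term.* The Fourier multiplier of $\psi\mapsto\mathcal M_{\nabla^\perp\psi}1$ is

$$\frac{(k^\perp\cdot\xi)(|\xi|^2-|k|^2)}{\nu|\xi+k|^4}.$$

Therefore

$$-(\xi_++D_+)\mathcal M_{w^\flat}1=\frac{\xi_+}{2i\nu}\,\Gamma\Big(\frac{D_+}{\xi_+},\frac{D_-}{\xi_-}\Big)\psi,$$

where

$$\Gamma(p,q)=\frac{(p-q)(1-pq)}{(1+p)(1+q)^2}=\frac p{1+p}-\frac{(1+p)q}{(1+q)^2}.$$

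Take $\xi=\lambda\omega$ with $\omega=(\cos\vartheta,\sin\vartheta)$. Expanding $\Gamma$, the value at $(x_0,t_0)$ is $(2i\nu)^{-1}\sum_lS_le^{il\vartheta}$, where for $a,b\ge1$

$$S_{1-a}=(-1)^{a-1}\psi_{a0},\qquad S_b=(-1)^b\big(b\,\psi_{1b}-(b-1)\psi_{0,b-1}\big).$$

By the last assertion of Step 2, $M\le2\max_l|S_l|$. By (c), $S_0=O(e^{-n})$. Also $\sum_{|l|>n}|S_l|=O(e^{-n})$.

Define the trigonometric polynomial

$$P(\vartheta)=\frac{\omega\cdot\dot z^\flat(t_0)}{2i\nu}\sum_{|l|\le n}S_le^{il\vartheta}+\omega^\perp\cdot\nabla W(x_0,t_0),$$

and put $M_1=M+|\nabla W(x_0,t_0)|$. By (8) and (9), for admissible $\lambda\omega$,

$$\Sigma(t_0,\lambda\omega)=\frac{P(\vartheta)}{\omega\cdot\dot z^\flat(t_0)}+O(L^{-10}M_1).\tag{10}$$

The second term of $P$ contains only the modes $\pm1$. For $|l|\ge2$, the $l$-th coefficient of $P$ is a combination of the truncated coefficients $S_{l-1}$ and $S_{l+1}$, with weights of equal modulus at least $c$. Descending from $|l|=n+1$, we get $|S_l|\le Cn\|P\|_\infty$ for $0<|l|\le n$. The modes $\pm1$ then bound $\nabla W(x_0,t_0)$. Thus $M_1\le Cn\|P\|_\infty$.

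By Bernstein's inequality, $|P|\ge\|P\|_\infty/2$ on an arc of length $1/(n+1)$. The inadmissible angles have measure $O(1/L)$, so this arc contains an admissible one. By (10), there is an admissible $\xi_0$ with

$$|\Sigma(t_0,\xi_0)|\ge cM_1/n\ge e^{-3\ell}.$$

*Step 4: a box on which $\Sigma$ is nearly constant.* Rescale the polydisc with centre $(t_0,\xi_0)$ and radii $(r_1/2,\lambda/L^2,\lambda/L^2)$ to the unit polydisc. On the polydisc of radius $1/2$, the function $\Sigma$ is within $CL2^{-n}$ of its Taylor polynomial of degree $n$ in each variable.

Let $\Sigma_*$ be a value of largest modulus of this polynomial on $[-\frac12,\frac12]^3$. Then $|\Sigma_*|\ge e^{-4\ell}$. By Markov's inequality the gradient of the polynomial on this cube is at most $Cn^2|\Sigma_*|$. So $|\Sigma-\Sigma_*|\le|\Sigma_*|/(2L)$ on a real cube of side $L^{-3}$.

In the original variables, this cube is the product of a time interval of length $1/(2L^4H)$ and a square of side $L^{15}H$. Choose $\mathbf e$ with $|\mathbf e\cdot\dot z^\flat|\ge c$ on the interval. Then there is room for $I_*$ and for the lattice points $\xi^j$. □

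We call $(\mu,\xi_*,\mathbf e)$ a *type* of the near-collision. There are $O(L\lambda^2)$ possible types. For $\alpha\in\mathbb C^J$ put $h(\alpha)=\operatorname{Re}\sum_j\alpha_jh_{\xi^j}$. If $\max_j|\alpha_j|\le2\lambda^{-7}\epsilon$, then $\|h(\alpha)\|_{H^3}\le\epsilon$.

**Lemma 5.** *Let $(\mu,X,z)$ be a near-collision for $f$, of a given type. There is a real subspace $V\subset\mathbb C^J$, of dimension at least $J/2$, with the following property. Suppose $(\mu,\tilde X,\tilde z)$ is a near-collision for $f+h(\alpha)$, and*

$$\max_j|\alpha_j|\le2\lambda^{-7}\epsilon,\qquad\|(\tilde X-X)(-3\tau)\|\le\epsilon,\qquad|(\tilde z-z)(-2\tau)|\le\epsilon .$$

*Then the orthogonal projection of $\alpha$ onto $V$ has norm at most $e^{-n/2}\epsilon$.*

*Proof.* Call a quantity *negligible* if it is $O(e^{C\ell-n}\epsilon)$. Let $Y=(b,g)=\tilde X-X$ and $y=\tilde z-z$. Parabolic smoothing and Gronwall's inequality give $\|Y\|_{H^3}+|y|\le CL\epsilon$ on $[-2\tau,2\tau]$.

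Quadratic terms are therefore negligible. Up to negligible errors, $Y$ solves (5) in $H^2$, and

$$\dot y=\big((y\cdot\nabla)v+b\big)(z,t),\qquad0=\big((y\cdot\nabla)w+g\big)(z,t).\tag{11}$$

The second relation uses (c) for both near-collisions.

On $[t_1-\tau,t_1+\tau]$ we thus have

$$Y=\operatorname{Re}\sum_j\alpha_jY_{\xi^j}+Y^0$$

up to a negligible error in $H^2$. Here $Y^0=(b^0,g^0)$ solves (5) with $h=0$, and $|Y^0(t_1-\tau)|_0\le CL\epsilon$. By Lemma 1, $Y^0$ is holomorphic on $|t-t_1|\le\tau/2$, with $|Y^0|_\beta\le e^\ell\epsilon$. Truncating $Y^0$ to $|k|\le H$, and replacing $X,z$ by $X^\flat,z^\flat$ in (11), cause only negligible errors.

The first relation in (11) now gives, on $[t_1-r_1,t_1+r_1]$ and up to a negligible error,

$$y=\operatorname{Re}\sum_j\alpha_je^{i\xi^j\cdot z^\flat}\zeta(t,\xi^j)+y^0 .$$

Here $y^0$ solves the same linear equation with source $b^0$, and $|y^0(t_1)|\le CL\epsilon$. The function $((y^0\cdot\nabla)w^\flat+g^0)(z^\flat(t),t)$ is holomorphic and $O(e^\ell\epsilon)$ on $|t-t_1|\le c/H$. On $I_*$ it therefore differs negligibly from a polynomial of degree $n$.

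Put

$$F_\alpha(t)=\sum_j\alpha_je^{i\xi^j\cdot z^\flat(t)}\boldsymbol\Sigma(t,\xi^j).$$

By the second relation in (11), $\operatorname{Re}F_\alpha$ differs negligibly on $I_*$ from an $\mathbb R^2$-valued polynomial of degree $n$.

Give $I_*$ the probability measure proportional to $|\mathbf e\cdot\dot z^\flat|\,dt$. By Lemma 4(i), the functions $e^{i\xi^j\cdot z^\flat}$ are orthonormal. By Lemma 4(ii) and $\sum_j|\alpha_j|\le L|\alpha|$, every $\alpha\in\mathbb C^J$ satisfies

$$\|\operatorname{Re}F_\alpha\|_{L^2}^2+\|\operatorname{Re}F_{i\alpha}\|_{L^2}^2=\|F_\alpha\|_{L^2}^2\ge|\Sigma_*|^2|\alpha|^2/8 .$$

A real subspace of $\mathbb C^J$ of dimension greater than $J$ contains a complex line. Hence the real-linear map $\alpha\mapsto\operatorname{Re}F_\alpha$ has at least $J$ singular values of size at least $|\Sigma_*|/4$.

After projecting out the polynomials, at least $J-2n-2\ge J/2$ such singular values remain. Let $V$ be the span of the corresponding right singular vectors. For $\alpha$ as in the statement, the projection onto $V$ has norm $O(e^{C\ell-n}\epsilon/|\Sigma_*|)$, which is at most $e^{-n/2}\epsilon$. □

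**Lemma 6.** *Under Condition 1, almost every $f$ has the following property: for each $N$ there is $L_0$ such that $f$ has no near-collision with $L\ge L_0$.*

*Proof.* Fix $N$, $L$ and a type. The set of forces having a near-collision of this type is the projection of a Borel subset of a Polish space, so it is universally measurable.

Condition on all coefficients of the force except those at the frequencies $\pm\xi^j$. Then $f=f_1+h(\alpha)$ with $f_1$ fixed, and the $2J$ real coordinates of $\alpha$ are independent Gaussians. Their standard deviations exceed $\epsilon$, because

$$|\xi^j|^\beta=O(L^{0.8+20\beta})=o(L^{0.9}).$$

This is where we use $\beta<1/200$.

Tile $\mathbb R^{2J}$ by cubes of side $\lambda^{-7}\epsilon$. In one cube, split the near-collisions of the given type into classes by Lemma 2, and choose one member of each class. Apply Lemma 5 to that member, translating paths by periods if necessary. The values of $\alpha$ occurring in the class occupy a fraction of the cube that is at most

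$$(4L)^{2J}\big(\lambda^7e^{-n/2}\big)^{J/2}\le e^{-nJ/8}.$$

The sum over all cubes of the volume times the maximal Gaussian density is at most $2^{2J}$. Summing over classes, cubes and types, the probability that $f$ has a near-collision is at most

$$CL\lambda^2\,4^J\exp\big(CL^{7/3}-nJ/8\big).$$

Since $nJ\ge L^{2.8}$, this is summable in $L$. The Borel–Cantelli lemma completes the proof. □

**Proof of Theorem 1:**

Fix $f$ as in Lemma 6, with $|f|_\beta<\infty$. Constants may now depend on $f,\nu,T_0,T,R,\kappa$.

By (2), the path moves at most $C\sqrt s$ in a time $s$. The hypothesis on the diameter therefore gives a time in $[T_0+c,T-c]$ at which $|\dot z|\ge c$. By (2) again, after decreasing $c$, we have $|\dot z|\ge c$ on an interval $I\subset[T_0+c,T-c]$ of length $c$. By Lemma 1, both $v$ and $v'$ are holomorphic and bounded in $|\cdot|_\beta$ on a complex neighbourhood of $I$ of fixed size.

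Let $d=\|v(T)-v'(T)\|$, which is bounded and may be assumed positive. Put $L=\max(L_1,\lceil\log(1/d)\rceil)$, where $L_1$ is a large integer chosen below. The energy estimate gives

$$ce^{-L}\le cd\le|v-v'|_0\le C\quad\text{on }I.$$

The interval $I$ contains at least $cL^{1/3}$ consecutive intervals of length $12\tau$. Across one of them, $|v-v'|_0$ decreases by a factor at most $\exp(CL^{2/3})$. Translate time so that this interval is $[-8\tau,4\tau]$. This is allowed because $f$ is steady.

Let $\mu_0$ be the supremum of $|v-v'|_\beta$ on the complex disc $|t|\le4\tau$, so that $cd\le\mu_0\le C$. Apply Lemma 1 from time $-8\tau$, and also from any real time $t\in[-2\tau,2\tau]$. This gives

$$\mu_0\le Ce^{1/\tau}\,|(v-v')(-8\tau)|_0\le e^{CL^{2/3}}\,|(v-v')(t)|_0 .$$

Let $\mu$ be the largest of the numbers $1,e^{-1},e^{-2},\dots$ not exceeding $\mu_0$, and put $w=(v-v')/\mu$. Then $\mu\ge cd$. Using $|w|_0\le C\|w\|^{1/2}\|w\|_{H^4}^{1/2}$, we see that $(\mu,(v,w),z)$ meets all the requirements of a near-collision other than (c), with an $N$ that is independent of $L$ and of the two solutions.

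Choose $L_1\ge L_0$ for this $N$. Then (c) must fail. In the original time variable this means

$$\sup_{t\in I}|(v-v')(z(t),t)|\ge c\,d\,\exp(-L^{0.95})\ge c_\delta\,d^{1+\delta}\qquad\text{for every }\delta\in(0,1).$$

On the other hand,

$$(v-v')(z,t)=\dot z-\dot z'+v'(z',t)-v'(z,t).$$

All derivatives of $z$ and $z'$ are uniformly bounded on $I$. By interpolation, the supremum above is at most

$$C\|z-z'\|_{C^1(I)}\le C_\delta\|z-z'\|_{L^2(I)}^{1-\delta}.$$

Taking $(1-\delta)/(1+\delta)=\theta$ gives (3). □

**Proof of Theorem 2:**

Let $R$ bound $|u|_0$ on the unit $H^2$ ball about $u_*$. Since $f$ is analytic, the contraction argument of Lemma 1 works with the weight $\exp(16R|t||k|)$. For small $|t|$ in the sector, it shows that $v$ is holomorphic in $(x,t)$ and bounded by $2R$ on $|\operatorname{Im}x|<16R|t|$.

For small $T$, every path is therefore holomorphic on $|t-3T/4|\le T/2$, with bounded displacement. If two such paths have the same first $q$ Taylor coefficients at $3T/4$, they differ by at most $C2^{-q}$ on $[T/2,T]$.

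For a large integer $k_0$, the fields in $\mathcal H$ with frequencies $|k|\le k_0$ form a space of dimension at least $k_0^2$. Take $q=\lfloor k_0^2/(4p)\rfloor$. By the Borsuk–Ulam theorem, this space contains $\varphi$ with $\|\varphi\|_{H^2}=r$ such that $u=u_*+\varphi$ and $u'=u_*-\varphi$ give the same first $q$ coefficients for all $p$ paths.

The difference $w=v-v'$ satisfies $\|\partial_tw+\nu\mathcal Aw\|\le C\|\nabla w\|$ for $t\le1$. By the calculation of Bardos and Tartar [3], the quotient $Q=\|\nabla w\|^2/\|w\|^2$ satisfies

$$\dot Q\le CQ,\qquad\tfrac d{dt}\log\|w\|\ge-CQ.$$

Since $Q(0)\le k_0^2$, we obtain $\|w(T)\|\ge c\,r\,k_0^{-2}e^{-Ck_0^2T}$, where $C$ depends only on $f,\nu,u_*$. If $CT<\theta\log2/(4p)$, then $2^{\theta q}\|w(T)\|\to\infty$ as $k_0\to\infty$. So the proposed estimate cannot hold. □

**Proof of Theorem 3:**

Fix $\gamma<\gamma_1<1/2$.

- *Least squares.*

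By (2), the paths with $\|u\|\le R$ satisfy $|z^{(j)}(t)|\le C_jt^{1/2-j}$ for $j\ge1$. On $[0,\delta^2]$ they stay within $C\delta$ of $z_0$. On each later dyadic interval they are bounded in $C^j$ after rescaling. So the set of paths has a $\delta$-net in the supremum norm of cardinality at most $\exp(C_j\delta^{-1/j}\log(1/\delta))$, for every $j$. Take $\delta=K^{-2}$, so that the net has $\exp(K^{o(1)})$ elements.

For a fixed $u$ in the ball, with path $z$, a Gaussian integral gives

$$\mathbb E\,e^{(\Phi_K(u^\dagger)-\Phi_K(u))/2}=\Big(\frac1T\int_0^Te^{-|z-z^\dagger|^2/8\rho^2}dt\Big)^K\le\exp\big(-cK\|z-z^\dagger\|_{L^2}^2\big).$$

Outside an event of probability $Ce^{-K}$, replacing any path by its nearest element of the net changes $\Phi_K$ by at most $1$. Also $\Phi_K(\hat u)\le\Phi_K(u^\dagger)+1$. Markov's inequality and a union bound therefore show that the path $\hat z$ of $\hat v$ satisfies

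$$\sup_{\|u^\dagger\|\le R}\mathbb P\big(\|\hat z-z^\dagger\|_{L^2}>K^{-\gamma_1}\big)\le C\exp(-cK^{1-2\gamma_1}).\tag{12}$$

Theorem 1, with $\theta\gamma_1>\gamma$, gives the first assertion.

- *Posterior.*

Let $u^\dagger\sim\pi_0$, and let $u$ be drawn from $\pi^K$. Then $u$ and $u^\dagger$ have the same joint law with the data. Applying (12) to both gives

$$\mathbb P\big(\|u\|,\|u^\dagger\|\le R,\ \|z-z^\dagger\|_{L^2}>2K^{-\gamma_1}\big)\le2C\exp(-cK^{1-2\gamma_1}).$$

This is summable in $K$. So almost surely, for every integer $R\ge\|u^\dagger\|$,

$$\pi^K\big(\|u\|\le R,\ \|z-z^\dagger\|_{L^2}>2K^{-\gamma_1}\big)\to0 .$$

The sequence $\pi^K(\|u\|>R)$ is a martingale with mean $\pi_0(\|u\|>R)$. By Doob's maximal inequality and monotonicity in $R$, its supremum over $K$ tends to zero almost surely as $R\to\infty$. If $z^\dagger$ is not constant, Theorem 1 with $\kappa=\operatorname{diam}z^\dagger([0,T])$ now gives the second assertion.

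Finally, a draw from $\mathcal N(0,\mathcal A^{-2})$ is almost surely Hölder continuous. Its flow is then continuous up to $t=0$, so $\dot z^\dagger(0)=u^\dagger(z_0)$. This is a non-degenerate Gaussian vector, and is almost surely non-zero. □
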